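# The Best Shift-Invariant Storage Design: Replication Factor Θ(log log n) for Bounded I.I.D. Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aktaş and Soljanin showed that cyclic design needs a replication factor of order $\log n$ to keep the load on each of $n$ nodes at or below a threshold $m$. We determine how far this can be improved by choosing other shifts. In a *shift design*, objects and nodes are indexed by an abelian group, and object $i$ is stored on nodes $i+a_1,\dots,i+a_d$. This class contains the clustering, cyclic and Singer block designs.

Demands are i.i.d., with a fixed sub-gaussian distribution whose mean is below $m$ and whose values can exceed $m$. We prove a converse for all shift designs and show that the offsets $1,M,M^2,\dots$ meet it as $n\to\infty$. For bounded demands with maximum $Km$, the least replication factor of a shift design is
$$(1+o(1))\frac{\log\log n}{\psi(K)},\qquad \psi(K)=\log\frac{K}{K-1}+\frac{\log K}{K-1}.$$
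If the maximum has positive probability, we determine this factor to within one copy for large $n$. For Gaussian tails it has order $\sqrt{\log n}$.

We also show that, for large $d$, every balanced design has a partition of its objects that bounds its robustness from both sides by product formulas.

## I. Introduction

**Motivation:** A shift design is specified by $d$ offsets, is automatically balanced, and lets a client locate every copy by addition. Aktaş and Soljanin [1] analyze three deterministic designs, and each can be realized in this form. The offsets form a subgroup in clustering design, an interval in cyclic design, and a difference set in Singer's block design. We ask which offsets are best, and how many copies the best offsets need.

**Prior and Related work:** The model is that of [1], which builds on [2]. Performance is measured by the probability $\mathcal P$ that all demand can be served with load at most $m$ on every node. Under a two-sided sub-gaussian hypothesis, which excludes bounded demands, [1] finds that clustering and cyclic design need $d$ of order $\log n$. It also finds that every design needs order at least $(\log n)^{1/3}$, and asks whether that order suffices.

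The process flexibility and queueing literature shows that expanders of constant degree serve bounded demands well [3], [4], [5]. Li, Niu, Wei and Xu [6] prove that random regular graphs attain the asymptotically optimal degree for a small target fraction of unserved demand. These results do not settle our question, because abelian Cayley graphs need order $\log n$ generators to be expanders [7]. We show that shift designs can balance bounded i.i.d. demands with exponentially fewer offsets.

Several of our tools come from elsewhere.

- The covering argument in Lemma 1 is a form of Sapozhenko's container method [8].
- Lemma 2 is a consequence of Macaulay's theorem [9], which Eliahou and Mazumdar [10] have applied to sumsets.
- Projecting a poorly expanding set onto a quotient group is standard; see Lubotzky and Weiss [11].
- Wong and Coppersmith [12] used geometric offsets to obtain networks of small diameter.
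- Theorem 1 is in the spirit of Karger's comparison of network unreliability with the likeliest cut [13].

**Contributions and Organization:** Throughout, demands satisfy the assumptions of Sec. II-B. Our main result, Theorem 2, identifies one quantity $\Lambda_d$ that governs the best shift design. If $\Lambda_d\le(1-\varepsilon)\log n$, every shift design fails with high probability. Once $d$ is raised so that $\Lambda_d\ge(1+\varepsilon)\log n$, an explicit design succeeds. Its offsets depend on neither $m$ nor the demand distribution. Theorem 3 evaluates the resulting replication factor, which Table I compares with that of other designs.

*Table I. Replication factor needed as $n\to\infty$.*

| Design | Bounded demands, maximum $Km$ | Tail $e^{-(1+o(1))x^2/(2v)}$ |
|---|---|---|
| Clustering, cyclic ([1], Remark 3) | $\Theta(\log n)$ | $\Theta(\log n)$ |
| **Best shift design (Theorem 3)** | $\sim\log\log n/\psi(K)$ | $\sim\sqrt{2v\log n}/m$ |
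| Best balanced design (Remarks 3, 4) | $O(1)$ | $\sim\sqrt{2v\log n}/m$ |

Sec. II gives the model. Sec. III treats arbitrary balanced designs, and Sec. IV treats shift designs.

## II. System Model

### A. Storage and Access Model

There are $n$ objects and $n$ nodes. Object $i$ is stored on a set $C_i$ of $d$ nodes, called its *service choices*. The design is *balanced* if every node stores $d$ objects.

For a set $S$ of objects, let $N(S)=\bigcup_{i\in S}C_i$ and call $|N(S)|$ the *span* of $S$. In a balanced design, $|N(S)|\ge|S|$.

Object $i$ has demand $\rho_i\ge0$, which may be split arbitrarily over $C_i$. Write $\rho(S)=\sum_{i\in S}\rho_i$. We call $S$ *overloaded* if $\rho(S)>m|N(S)|$, and let $q(S)$ be the probability of this event. All node loads can be kept at or below $m$ exactly when no set is overloaded [1, Lemma 1]. The *robustness* is therefore
$$\mathcal P=\Pr\{\text{no set is overloaded}\}.$$

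Two objects are *adjacent* if they share a node. Connectedness and distance refer to this relation. The components of a set use disjoint sets of nodes, so every overloaded set has an overloaded component.

### B. Offered Load Model

The demands are i.i.d. copies of a variable $\rho\ge0$. Its distribution and the threshold $m$ do not depend on $n$ or $d$. Let $\lambda\le\infty$ be the supremum of the support. We assume that
$$\mathbb E\rho<m<\lambda,\qquad \limsup_{x\to\infty}\frac{\log\Pr\{\rho>x\}}{x^2}\le-\frac1{2v}\ \text{ for some } v>0. \tag{1}$$
Put $K=\lambda/m$ and $p=\Pr\{\rho=\lambda\}$, with $p=0$ if $\lambda=\infty$. Define
$$\phi(\theta)=\mathbb Ee^{\theta\rho},\qquad I(x)=\sup_{\theta\ge0}\{\theta x-\log\phi(\theta)\},\qquad J=I(m)\in(0,\infty).$$
The function $I$ is nondecreasing. If $\lambda<\infty$, then $I(x)\to\log(1/p)\in(0,\infty]$ as $x\uparrow\lambda$. If $\lambda=\infty$, then $I(x)/x\to\infty$, because $\phi$ is finite everywhere.

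Since $\log\phi(\theta)\ge0$ for $\theta\ge0$, the Chernoff bound gives
$$\Pr\{\rho(U)>mg\}\le e^{-gI(m\kappa)/\kappa}\qquad\text{whenever } |U|\le g/\kappa. \tag{2}$$
In particular, in a balanced design,
$$q(S)\le e^{-J|N(S)|}\le e^{-J|S|},\qquad q(S)\le e^{-|S|\,I(m|N(S)|/|S|)}. \tag{3}$$

### C. Note on the Proofs and the Notation

All proofs appear in the Appendix. Logarithms are natural. Constants and $o(1)$ terms may depend on $m$, on the demand distribution, and on parameters declared fixed. They never depend on the design.

## III. Robustness of a Balanced Design

For large $d$, the connected sets of a given span can be covered by few sets, none much larger than that span.

**Lemma 1.** *Consider a balanced design with $d\ge4$, an object $i$ and an integer $g\ge1$. Put $\eta=(1+6\log d)/\sqrt d$. There is a family of at most $e^{\eta g}$ pairs $(U,T)$, called containers, where $U$ is a nonempty set of objects and $T\subseteq N(U)$, such that:*

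1. *every connected set that contains $i$ and has span $g$ lies in some $U$;*
2. *$|T|\le g$, and each object of $U$ has at most $\sqrt d$ service choices outside $T$;*
3. *$|U|\le g/(1-d^{-1/2})\le2g$, and $U$ lies within distance $g$ of $i$.*

**Corollary 1.** *Fix $\delta>0$. For all sufficiently large $d$, the following holds for every balanced design, every object $i$ and every $g$.*

*(a) At most $e^{(\log2+\delta)g}$ connected sets contain $i$ and have span $g$.*

*(b) The probability that at least one of these sets is overloaded is at most $e^{-(J-\delta)g}$.*

*Proof.* See Appendix A for both statements.

Disjoint sets are overloaded independently, so any partition of the objects bounds $\mathcal P$ from above by a product. Such a bound is exact for clustering design, and is applied to random design in [1, Sec. V-H]. It has a converse for every balanced design.

**Theorem 1.** *Fix $0<\gamma<J/(J+\log2)$. For all sufficiently large $d$, every balanced design, of any size $n$, has a partition $S_1,\dots,S_\ell$ of its objects such that*
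$$\prod_{j=1}^{\ell}\bigl(1-q(S_j)^\gamma\bigr)\le\mathcal P\le\prod_{j=1}^{\ell}\bigl(1-q(S_j)\bigr).$$

*Proof.* See Appendix B.

## IV. Shift Designs

**Definition 1.** A *shift design* is given by an abelian group $\Gamma$ of order $n$ and a set $A=\{a_1,\dots,a_d\}\subseteq\Gamma$. Objects and nodes are indexed by $\Gamma$, and $C_i=i+A$. The *geometric design* has
$$\Gamma=\mathbb Z_n,\qquad A=\{1,M,\dots,M^{d-1}\},\qquad M=\lfloor(\log n)^2\rfloor .$$
We use it for $d\le\log n/(2\log\log n)$, so that $M^d\le n$.

### A. Lattice Interlude

We compare every shift design with an infinite design whose offsets satisfy no additive relation.

**Definition 2.** In the *lattice design*, the objects are the points of $\mathbb Z^d$ with coordinate sum $0$. Object $x$ is stored on the nodes $x+e_1,\dots,x+e_d$. With $S$ ranging over finite nonempty sets of objects, define
$$\Lambda_d=\min_S\log\frac1{q(S)},\qquad \sigma_d(\kappa)=\min\{|S|:|N(S)|<\kappa|S|\}\quad(\kappa>1).$$

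By translation, we may use any other constant coordinate sum. The simplex $\Delta_t=\{x\in\mathbb Z_{\ge0}^d:\sum_jx_j=t\}$ has $s_t=\binom{t+d-1}{d-1}$ points, and $N(\Delta_t)=\Delta_{t+1}$. Since $s_{t+1}/s_t\to1$, the number $\sigma_d(\kappa)$ is finite.

A set attaining $\sigma_d(\kappa)$ is overloaded whenever all its demands are at least $m\kappa$. Hence
$$\Lambda_d\le\sigma_d(\kappa)\log\frac1{\Pr\{\rho\ge m\kappa\}}. \tag{4}$$
Thus $\Lambda_d<\infty$. The minimum defining it is attained, by (3) and because $q(S)$ depends only on $|S|$ and $|N(S)|$.

For $\kappa>1$ put
$$\psi(\kappa)=\log\frac{\kappa}{\kappa-1}+\frac{\log\kappa}{\kappa-1}.$$
Its derivative is $-\log\kappa/(\kappa-1)^2$, so $\psi$ is strictly decreasing and convex.

**Lemma 2.** *(a) In the lattice design, $|S|\le s_t$ implies $|N(S)|\ge\frac{t+d}{t+1}|S|$.*

*(b) For fixed $\kappa>1$, we have $\sigma_d(\kappa)=\Theta(d^{-1/2}e^{\psi(\kappa)d})$. Moreover, $\sigma_{d+1}(\kappa)\ge(1+\frac1{2\kappa})\sigma_d(\kappa)$ for large $d$.*

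*Proof.* See Appendix C.

A container may miss a few service choices of each object. The next lemma shows that this does not change the exponent $\psi$.

**Lemma 3.** *Fix $\kappa>1$. In the lattice design, let $U$ be a finite nonempty set of objects and let $T$ be a set of nodes with $|T|\le\kappa|U|$. If each object of $U$ has at most $\sqrt d$ service choices outside $T$, then*
$$\log|U|\ge(\psi(\kappa)-o(1))\,d\qquad\text{as } d\to\infty,$$
*uniformly in $U$ and $T$.*

*Proof.* See Appendix D.

### B. The Optimal Shift Design

**Theorem 2.** *Assume (1) and fix $\varepsilon\in(0,1)$.*

*(a) For all $n$ and $d$, every shift design satisfies*
$$\mathcal P\le\exp\bigl(-n\,(J/\Lambda_d)^3e^{-\Lambda_d}\bigr). \tag{5}$$
*In particular, $\mathcal P\to0$ as $n\to\infty$, uniformly over shift designs with $\Lambda_d\le(1-\varepsilon)\log n$.*

*(b) If $d=d(n)\le\log n/(2\log\log n)$ and $\Lambda_d\ge(1+\varepsilon)\log n$, then the geometric design has $\mathcal P\to1$.*

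*Proof.* See Appendices E and F.

**Remark 1.** Designs are built in [1] from bijections $f_0,\dots,f_{d-1}$ between objects and nodes. The bound (5) holds whenever the permutations $f_0^{-1}f_j$ commute. Indeed, each orbit of the group they generate carries a shift design, and both sides of (5) multiply over orbits. △

### C. The Required Replication Factor

**Lemma 4.** *Under (1), the following hold as $d\to\infty$.*

*(a) If $\lambda<\infty$, then $\log\Lambda_d\sim\psi(K)d$.*

*(b) If $p>0$, then $\Lambda_d\sim\sigma_d(K)\log(1/p)$.*

*(c) In all cases, $(1-o(1))\,m^2d^2/(2v)\le\Lambda_d\le-\log\Pr\{\rho>md\}$.*

*Proof.* See Appendix G.

By (c), the transition in Theorem 2 occurs at $d=O(\sqrt{\log n})$, inside the range allowed in Theorem 2(b).

Let $d^*(n)$ be the least $d$ for which some shift design on $n$ nodes has $\mathcal P\ge1/2$. Any other constant in $(0,1)$ gives the same conclusions.

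**Theorem 3.** *Assume (1) and let $n\to\infty$.*

*(a) If demands are bounded, then $d^*(n)\sim\log\log n/\psi(K)$.*

*(b) Suppose also that $p>0$, and put $D(x)=\min\{d:\sigma_d(K)\log(1/p)\ge x\}$. For fixed $0<\varepsilon\le1/(4K+1)$ and all large $n$,*
$$D((1-\varepsilon)\log n)\le d^*(n)\le D((1+\varepsilon)\log n),$$
*and the two bounds differ by at most one. In particular,*
$$d^*(n)=\frac{\log\log n+\frac12\log\log\log n}{\psi(K)}+O(1).$$

*(c) If $\log\Pr\{\rho>x\}\sim-x^2/(2v)$ as $x\to\infty$, then $d^*(n)\sim\sqrt{2v\log n}/m$.*

*The geometric design attains each upper bound, with $\mathcal P\to1$.*

*Proof.* See Appendix H.

**Remark 2.** Part (b) covers the scaled Bernoulli demands of [1], whenever they satisfy (1). For $\rho\sim2\times\mathrm{Bernoulli}(p)$ with $0<p<1/2$ and $m=1$, it gives $d^*(n)\sim\log_4\log n$. The value of $p$ affects only the $O(1)$ term. △

**Remark 3.** Bounded demands do not rescue clustering or cyclic design. Fix $\kappa\in(1,K)$. A cluster, or a run of $\lceil d/(\kappa-1)\rceil$ consecutive objects in cyclic design, has span less than $\kappa$ times its size. It is therefore overloaded with probability at least $e^{-O(d)}$. Taking disjoint such sets shows that $d=\Omega(\log n)$ is necessary. This order suffices by Corollary 1(b), since every span is at least $d$.

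At the other extreme, for a large constant $d$ there are balanced expanders in which every set $S$ of at most $cn$ objects has span at least $K|S|$. These sets cannot be overloaded, so Corollary 1(b) gives $\mathcal P\to1$, in line with [3], [4]. The $\log\log n$ growth is thus a cost of shift invariance. △

**Remark 4.** Every placement with $d$ copies per object satisfies $\mathcal P\le\Pr\{\rho\le md\}^n$. In case (c), this tends to zero when $d\le(1-\varepsilon)\sqrt{2v\log n}/m$. The geometric design is then asymptotically optimal among all such placements. In particular, the order $(\log n)^{1/3}$ asked about in [1] does not suffice for Gaussian tails. △

## V. Conclusions

For i.i.d. demands satisfying (1), geometric offsets are asymptotically optimal among shift designs. With bounded demands they reduce the replication factor of cyclic design from order $\log n$ to order $\log\log n$. No commuting placement rule improves the leading constant.

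The converse (5) holds at every system size. The achievability proof has slowly decaying error terms, and we claim no numerical guarantee from it at practical sizes. The best exponent $\gamma$ in Theorem 1 remains open.

## Appendix

### A. Proof of Lemma 1 and Corollary 1

Let $S\ni i$ be connected with span $g$. Start with $R=\{i\}$. While some object of $S$ has more than $\sqrt d$ service choices outside $N(R)$, add it to $R$. Each member of $R$ contributes at least $\sqrt d$ new nodes of $N(S)$, so at the end $|R|\le g/\sqrt d$.

Let $T=N(R)$, and let $U$ consist of all objects with at most $\sqrt d$ service choices outside $T$. Then $R\subseteq S\subseteq U$ and $|T|\le g$. Counting the copies stored on $T$ gives
$$(d-\sqrt d)|U|\le d|T|\le dg.$$
Each object of $U$ is within distance one of $R$. Since $S$ is connected and $|S|\le g$, the set $U$ lies within distance $g$ of $i$.

It remains to count the containers. Each is determined by $R$. Since $S$ is connected and lies within distance one of $R$, the set $R$ is connected in the graph that joins objects at distance at most three. That graph has maximum degree at most $d^6$.

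In a graph of maximum degree $h$, a given vertex lies in at most $(eh)^{r-1}$ connected sets of size $r$. Summing over $r\le g/\sqrt d$ leaves at most $(ed^6)^{g/\sqrt d}=e^{\eta g}$ choices of $R$. This proves Lemma 1.

For Corollary 1(a), each container has at most $2^{g/(1-d^{-1/2})}$ subsets, and $\eta\to0$ as $d\to\infty$.

For (b), fix $\theta\ge0$ with $\theta m-\log\phi(\theta)\ge J-\delta/2$. If $S\subseteq U$ has span $g$ and is overloaded, then $\rho(U)>mg$. A union bound over containers gives probability at most
$$\exp\Bigl(g\Bigl[\eta-\theta m+\frac{\log\phi(\theta)}{1-d^{-1/2}}\Bigr]\Bigr),$$
which is at most $e^{-(J-\delta)g}$ for large $d$. ∎

### B. Proof of Theorem 1

The upper bound holds for every partition, by independence.

For the lower bound, fix $\gamma<\beta<J/(J+\log2)$, and then fix $\delta>0$ such that
$$c:=(1-\beta)(J-\delta)-\beta(\log2+\delta)>0.$$
Let $E(i,u)$ be the event that some connected $S\ni i$ with $q(S)\le u$ is overloaded. By Corollary 1 and the inequality $\min(x,y)\le x^\beta y^{1-\beta}$,
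$$\Pr E(i,u)\le\sum_{g\ge d}\min\bigl(ue^{(\log2+\delta)g},\,e^{-(J-\delta)g}\bigr)\le u^\beta\sum_{g\ge d}e^{-cg}\le u^\beta$$
for large $d$.

Choose the partition greedily: $S_j$ maximizes $q$ among the nonempty sets of objects not yet used. Put $q_j=q(S_j)$ and $E_j=\bigcup_{i\in S_j}E(i,q_j)$.

If $S_j$ is the first part that a set $S$ meets, then $S$ was a candidate at step $j$, so $q(S)\le q_j$. Hence, if no $E_j$ occurs, no connected set is overloaded.

If $q_j=0$, then $\Pr E_j=0$. Otherwise (3) gives $|S_j|\le J^{-1}\log(1/q_j)$ and $q_j\le e^{-Jd}$. For large $d$ it follows that
$$\Pr E_j\le J^{-1}q_j^\beta\log(1/q_j)\le q_j^\gamma.$$
The complements of the $E_j$ are decreasing events in independent variables. By Harris's inequality [14], the probability of their intersection is at least the product of their probabilities. ∎

### C. Proof of Lemma 2

We use Macaulay's theorem [9] in the following form. Among all $s$-element subsets $S$ of $\Delta_u$, the $s$ lexicographically largest points minimize $|S+\{e_1,\dots,e_d\}|$.

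**Part (a):** Translate $S$ into $\Delta_u$ for some $u\ge t$. The $s_t$ lexicographically largest points of $\Delta_u$ form $(u-t)e_1+\Delta_t$. By Macaulay's theorem, we may therefore assume that $S\subseteq\Delta_t$.

Give the pair $(x,x+e_j)$ weight $x_j+1$. The pairs at each $x\in S$ have total weight $t+d$. Those at each $y\in N(S)$ have total weight at most $\sum_jy_j=t+1$. Hence $(t+d)|S|\le(t+1)|N(S)|$.

**Part (b):** Let $d$ be large and put $t=\lfloor(d-1)/(\kappa-1)\rfloor$. Then
$$\frac{t+d}{t+1}<\kappa\le\frac{t-1+d}{t}.$$
The example $\Delta_t$ and part (a) give $s_{t-1}<\sigma_d(\kappa)\le s_t$. For positive integers $u,k$ we have
$$\frac{(u+k)^{u+k}}{u^uk^k}=e^{k\psi(1+k/u)}. \tag{6}$$
Take $k=d-1$ and $u\in\{t-1,t\}$, so that $1+k/u=\kappa+O(1/d)$. Stirling's formula then shows that $s_{t-1}$ and $s_t$ are both $\Theta(d^{-1/2}e^{\psi(\kappa)d})$.

For the second claim, let $S$ attain $\sigma_{d+1}(\kappa)$, and slice it according to the last coordinate. Let $N'$ denote the nodes reached in the first $d$ directions. Different slices $W$ have disjoint sets $N'(W)\subseteq N(S)$. Some slice therefore has $|N'(W)|<\kappa|W|$, and so $|W|\ge\sigma_d(\kappa)$.

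Suppose that $|S|<(1+\frac1{2\kappa})\sigma_d(\kappa)$. The set $W+e_{d+1}$ lies in $N(S)$ and is disjoint from $N'(W)$. Hence
$$|N'(W)|<\kappa|S|-|W|<(\kappa-\tfrac12)|W|.$$
Fix $\kappa'\in(1,\kappa)$ with $\kappa'\ge\kappa-\frac12$. Then $|W|\ge\sigma_d(\kappa')$, which exceeds $2\sigma_d(\kappa)$ for large $d$ by the first claim. This contradicts $|W|\le|S|$. ∎

### D. Proof of Lemma 3

The idea is to apply Lemma 2(a) in small blocks of coordinates, where most objects miss no service choice.

**Step 1:** We show that every finite nonempty set $W$ in the lattice design with $b\ge8$ choices satisfies
$$\log|W|\ge(b-1)\,\psi\bigl(|N(W)|/|W|\bigr)-3\log b. \tag{7}$$
In this step, $s_t$ refers to dimension $b$. Let $t$ be least with $|W|\le s_t$, and put $u=t+1$ and $k=b-1$. Consecutive simplex sizes have ratio at most $b$, so $|W|\ge s_{t+1}/b^2$.

The standard entropy bound on binomial coefficients [15, Ch. 10, Lemma 7], together with (6), gives
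$$s_{t+1}=\binom{u+k}{k}\ge\sqrt{\frac{u+k}{8uk}}\;e^{k\psi(1+k/u)}\ge\frac1b\,e^{k\psi(1+k/u)}.$$
Lemma 2(a) gives $|N(W)|/|W|\ge1+k/u$. Since $\psi$ is decreasing, (7) follows.

**Step 2:** Put $b=\lfloor d^{1/4}\rfloor$ and $r=\lfloor d/b\rfloor$. Choose disjoint blocks $B_1,\dots,B_r$ of $b$ coordinates each. A *slice* is a block together with a choice of values for all coordinates outside it.

For a slice $z$, let $U_z$ and $T_z$ be the points of $U$ and $T$ that take those values. Let $W_z$ consist of the $x\in U_z$ such that $x+e_j\in T$ for every $j$ in the block.

Each $x\in U$ fails this condition for at most $\sqrt d$ blocks. Therefore
$$(r-\sqrt d)|U|\le\sum_z|W_z|\le r|U|,\qquad\sum_z|T_z|=r|T|\le\kappa r|U|. \tag{8}$$

Let $X$ be uniform on $U$, and write $H$ for Shannon entropy. The chain rule, and the fact that conditioning reduces entropy, give
$$\log|U|=H(X)\ge\sum_{a=1}^rH(X_{B_a}\mid X_{B_a^c})=\sum_z\frac{|U_z|}{|U|}\log|U_z|\ge\sum_z\frac{|W_z|}{|U|}\log|W_z|,$$
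where terms with empty sets are omitted.

Restricted to its block, $W_z$ is a translate of a set in the lattice design with $b$ choices. Its span there is at most $|T_z|$. Apply (7) to each nonempty $W_z$, and then Jensen's inequality to the decreasing convex function $\psi$. Using (8), we obtain
$$\log|U|\ge(b-1)(r-\sqrt d)\,\psi\Bigl(\frac{\kappa r}{r-\sqrt d}\Bigr)-3r\log b.$$
Since $r\sim d^{3/4}$ and $br\sim d$, the right side is $(\psi(\kappa)-o(1))d$. ∎

### E. Proof of Theorem 2(a)

Define $\pi:\mathbb Z^d\to\Gamma$ by $\pi(x)=\sum_jx_ja_j$. Let $S$ be a lattice set with $q(S)=e^{-\Lambda_d}$. By (3), $|S|\le\Lambda_d/J$. For $k\ge1$, put
$$W_k=\{i\in\Gamma:|S\cap\pi^{-1}(i)|\ge k\}.$$
Then $\sum_k|W_k|=|S|$.

If $i\in W_k$, then $(S\cap\pi^{-1}(i))+e_j$ consists of at least $k$ points of $N(S)$, all mapped to $i+a_j$. Every node of $W_k+A$ thus has at least $k$ preimages in $N(S)$. It follows that
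$$\sum_k|W_k+A|\le|N(S)|.$$

Split the $|S|$ demands of $S$ into groups of sizes $|W_1|,|W_2|,\dots$. If $S$ is overloaded, then for some $k$ the demand of group $k$ exceeds $m|W_k+A|$. Since demands are i.i.d., this gives $q(S)\le\sum_kq(W_k)$.

At most $|S|$ of the sets $W_k$ are nonempty. One of them, say $W$, therefore satisfies
$$q(W)\ge e^{-\Lambda_d}/|S|,\qquad|W|\le|S|.$$

A given translate of $W$ meets $W+i$ for at most $|W|^2$ values of $i$. A greedy choice thus gives at least $n/|W|^2$ disjoint translates. These are overloaded independently, each with probability $q(W)$. Hence $\mathcal P\le\exp(-ne^{-\Lambda_d}/|S|^3)$, which implies (5). ∎

### F. Proof of Theorem 2(b)

Put $L=\log n$ and $g_1=4L/J$. Each $\Lambda_d$ is finite, so the hypothesis forces $d\to\infty$. It suffices to rule out overloaded connected sets.

**Large spans:** By Corollary 1(b), the probability that some connected set of span above $g_1$ is overloaded is at most
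$$n\sum_{g>g_1}e^{-Jg/2}=O(1/n).$$

**Passing to the lattice:** Let $\pi(x)=\sum_jx_jM^{j-1}\bmod n$. If $x\ne0$ and $\|x\|_\infty<M$, then the integer $\sum_jx_jM^{j-1}$ is nonzero and has absolute value below $M^d\le n$. Hence $\pi$ is injective on the box $\|x\|_\infty<M/2$.

An object within distance $g$ of object $0$ equals $\pi(x)$ for some $x$ with coordinate sum $0$ and $\|x\|_\infty\le g$. When $g=O(L)$, these points $x$ and their nodes $x+e_j$ all lie in the box for large $n$.

By translation, every connected set of span $O(L)$ has an isomorphic copy in the lattice design, including its nodes. By Lemma 1(3), so does every container with $g\le g_1$.

**Containers expand:** Fix $\kappa\in(1,K)$. We claim that, for large $n$, every container with $g\le g_1$ satisfies
$$\kappa|U|<|T|\le g. \tag{9}$$
To see this, fix $\kappa'\in(\kappa,K)$. We have $|U|\le2g_1\le8\Lambda_d/J$. By (4) and Lemma 2(b),
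$$\log|U|\le\psi(\kappa')d+O(1).$$
If $|T|\le\kappa|U|$, then Lemma 3 would give $\log|U|\ge(\psi(\kappa)-o(1))d$. This is impossible, because $\psi(\kappa)>\psi(\kappa')$. The claim follows.

Over all objects and all $g\le g_1$, there are at most $ng_1e^{\eta g_1}=e^{(1+o(1))L}$ containers. For any $g_0$, by (2) and (9), the probability that some connected set with span in $[g_0,g_1]$ is overloaded is at most
$$\exp\bigl((1+o(1))L-g_0I(m\kappa)/\kappa\bigr). \tag{10}$$

**Case $p>0$:** Here $\lambda<\infty$. Almost surely, an overloaded set has $|N(S)|<K|S|$. If such a set is connected and has span at most $g_1$, then $|S|\ge\sigma_d(K)$. Applying (9) to its container shows that its span exceeds $g_0:=\kappa\sigma_d(K)$. Thus (10) covers all remaining sets.

Applying (4) with $K$ gives $\sigma_d(K)\log(1/p)\ge\Lambda_d\ge(1+\varepsilon)L$. Also, $I(m\kappa)\to\log(1/p)$ as $\kappa\uparrow K$. We may therefore fix $\kappa$ so that
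$$g_0I(m\kappa)/\kappa=\sigma_d(K)I(m\kappa)\ge(1+\varepsilon/2)L.$$
Then (10) tends to zero.

**Case $p=0$:** Now $I(m\kappa)/\kappa\to\infty$ as $\kappa\uparrow K$, whether $K$ is finite or not. Put $g_0=\varepsilon L$ and fix $\kappa$ with $\varepsilon I(m\kappa)/\kappa\ge2$. Then (10) tends to zero.

By Corollary 1(a), there are at most $\exp(L+(\log2+o(1))\varepsilon L)$ connected sets of span below $g_0$. Each has a copy in the lattice, so each is overloaded with probability at most $e^{-\Lambda_d}\le e^{-(1+\varepsilon)L}$. Their total contribution is at most
$$\exp\bigl(-(1-\log2-o(1))\varepsilon L\bigr)\to0. \qquad ∎$$

### G. Proof of Lemma 4

**Part (a):** If $q(S)>0$, then $|N(S)|<K|S|$, so $|S|\ge\sigma_d(K)$. By (3) and (4), for each fixed $\kappa\in(1,K)$,
$$J\sigma_d(K)\le\Lambda_d=O(\sigma_d(\kappa)).$$
Apply Lemma 2(b), and then let $\kappa\uparrow K$.

**Part (b):** Inequality (4) gives $\Lambda_d\le\sigma_d(K)\log(1/p)$. For the reverse direction, fix $\kappa\in(1,K)$ and let $q(S)>0$.

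- If $|N(S)|\ge\kappa|S|$, then (3) gives $-\log q(S)\ge\sigma_d(K)I(m\kappa)$.
- Otherwise $|S|\ge\sigma_d(\kappa)$, and (3) gives $-\log q(S)\ge J\sigma_d(\kappa)$.

By Lemma 2(b), the second bound exceeds the first for large $d$. Thus $\liminf_d\Lambda_d/\sigma_d(K)\ge I(m\kappa)$. Let $\kappa\uparrow K$.

**Part (c):** A single object gives the upper bound.

For each $v'>v$, assumption (1) gives $\Pr\{\rho>x\}=O(e^{-x^2/(2v')})$. Integrating yields $\phi(\theta)\le1+O(\theta e^{v'\theta^2/2})$. Taking $\theta=x/v'$ and then letting $v'\downarrow v$ shows that $I(x)\ge(1-o(1))x^2/(2v)$ as $x\to\infty$.

Let $S$ have size $s$ and span $g$. If $s>s_3$, then $-\log q(S)\ge Js\ge Jd^3/6$, which is more than required.

If $s\le s_3$, Lemma 2(a) gives $g/s\ge d/4$. By (3),
$$-\log q(S)\ge(1-o(1))\frac{m^2}{2v}\cdot\frac{g^2}{s}.$$
For $s\ge16$, we have $g^2/s\ge sd^2/16\ge d^2$. For $s<16$, two lattice objects share at most one node, so $g\ge sd-\binom s2\ge s(d-7)$. In both cases $g^2/s\ge(1-o(1))d^2$. ∎

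### H. Proof of Theorem 3

Put $L=\log n$ and $D_0(x)=\min\{d:\Lambda_d\ge x\}$. Lemma 4(c) gives $D_0(2L)=O(\sqrt L)$. Theorem 2 therefore shows that, for fixed $\varepsilon\in(0,1)$ and large $n$,
$$D_0((1-\varepsilon)L)\le d^*(n)\le D_0((1+\varepsilon)L), \tag{11}$$
and that the geometric design attains the upper bound with $\mathcal P\to1$.

Part (a) follows from Lemma 4(a). Under the hypothesis of part (c), Lemma 4(c) gives $\Lambda_d\sim m^2d^2/(2v)$, and (c) follows.

For (b), inequality (4) gives $D(x)\le D_0(x)$. Lemma 4(b) gives $D_0((1+\varepsilon/2)L)\le D((1+\varepsilon)L)$ for large $n$. Together with (11), these prove the two bounds on $d^*(n)$.

When $\varepsilon\le1/(4K+1)$, we have $(1+\varepsilon)/(1-\varepsilon)\le1+1/(2K)$. By the second claim of Lemma 2(b), the two bounds then differ by at most one.

Finally, inverting $\sigma_d(K)=\Theta(d^{-1/2}e^{\psi(K)d})$ gives
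$$D((1\pm\varepsilon)L)=\frac{\log L+\frac12\log\log L}{\psi(K)}+O(1). \qquad ∎$$
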